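# On the Cost of Choosing the Ridge Parameter in Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

Suppose that a new observation is to be assigned to one of two $p$-variate normal populations with a common unknown covariance matrix, using $n$ training observations. Loh (1993) found the leading term of the optimal parameter of the ridge classification rule, with $p$ and the populations held fixed, and proposed to estimate it by substitution. Later work gives limiting error rates, and consistent estimates of them, when $p$ grows with $n$.

This article bounds the amount by which a data-based rule exceeds the expected error rate of the optimal ridge rule. The bounds hold in finite samples and uniformly over all covariance matrices. Assume that the sample sizes are comparable, that $p\ge2$ is at most a fixed fraction (below one) of $n$, and that the Mahalanobis distance is bounded away from zero and infinity. Then an explicit average of $p$ ridge rules, with one constant chosen according to these bounds, has excess $O((\log p)/n)$. For equal sample sizes, a single randomized ridge parameter achieves $O(\sqrt{p\log p}/n)$. For equal and large sample sizes we also show that no rule can guarantee an order below $1/n$, and that, when $p/n$ is small, no way of choosing a single ridge parameter can guarantee an order below $\sqrt p/n$.

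*Some key words:* Linear discriminant analysis; Ridge classification rules; Error rate; Exponential weights; Oracle inequality; Minimax regret; Stein's identity.

## 1 Introduction

Independent samples of sizes $n_1$ and $n_2$ are drawn from $N_p(\mu^{(1)},\Sigma)$ and $N_p(\mu^{(2)},\Sigma)$, where $\Sigma$ is positive definite. A further observation $X$ comes from either population with probability $1/2$ and is to be classified. Let $\bar X^{(1)},\bar X^{(2)}$ be the sample means and $S$ the pooled unbiased covariance estimate. Write
$$n=n_1+n_2,\quad m=n-2,\quad \nu=1/n_1+1/n_2,\quad d=\bar X^{(1)}-\bar X^{(2)},\quad \delta=\mu^{(1)}-\mu^{(2)}.$$
The ridge rule with parameter $\lambda\in[0,1]$ assigns $X$ to the first population when
$$[X-(\bar X^{(1)}+\bar X^{(2)})/2]'\,[(1-\lambda)S+\lambda p^{-1}(\mathrm{tr}S)I]^{-1}d\ge0. \tag{1}$$
The case $\lambda=0$ is the rule of Anderson (1951), and the family is contained in that of Friedman (1989). Let $R_\lambda$ be the expected error rate of (1), and let $\lambda_{OPT}$ minimize it. An *adaptive ridge rule* is (1) with $\lambda$ replaced by any function $\hat\lambda$ of the training samples, possibly randomized.

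Put $\Delta_j^2=\delta'\Sigma^{-j}\delta$ and $\Delta=\Delta_1$. The main result of Loh (1993) is
$$\lambda_{OPT}=\frac{p}{\mathrm{tr}\Sigma}\cdot\frac{\nu(\mathrm{tr}\Sigma^{-1}-p\Delta_2^2/\Delta_1^2)+(\Delta_1^2\,\mathrm{tr}\Sigma^{-1}-\Delta_2^2)/m}{\Delta_3^2-\Delta_2^4/\Delta_1^2}+O(n^{-3/2}). \tag{2}$$
Substituting $d$ and $S$ and truncating to $[0,1]$ gives his rule *ASYMP*. Formula (2) has three limitations. It keeps $p$ and $\Sigma$ fixed. Its denominator vanishes when $\delta$ is an eigenvector of $\Sigma$, as happens in two of the three configurations that Loh simulates. Finally, it treats $\lambda$ as a constant, so it does not control the *regret*
$$\mathrm{Reg}(\text{rule})=R(\text{rule})-R_{\lambda_{OPT}} \tag{3}$$
of a rule that can be computed from the data. Here $R$ denotes expected error rate.

Loh (1995, 1997) continued the large sample study of adaptive ridge rules for fixed $p$. For $p$ proportional to $n$ and $\Sigma$ with bounded spectrum, Dobriban and Wager (2018) and Wang and Jiang (2018) found the limiting error rate at a given ridge parameter. Zollanvari and Dougherty (2015) and Elkhalil et al. (2020) estimated this error rate consistently, and such estimates are used for tuning (Bakir, James and Zollanvari 2016). We know of no earlier rate for (3) that is uniform in $p$ and $\Sigma$.

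More is known for squared error. With a fixed design and known noise variance, Kneip (1994) bounded the regret of selecting a ridge parameter. Leung and Barron (2006) and Dalalyan and Salmon (2012) obtained logarithmic regret by exponential weighting of linear estimators, and Bellec and Yang (2020) removed the logarithm for ridge estimators by another form of averaging. In those problems the metric that defines the loss is known, whereas here it depends on $\Sigma$. With a random design, Misiakiewicz and Saeed (2024) give a rate, at best $n^{-1/2}$, for generalized cross-validation. Results on averaging fixed candidates (Juditsky, Rigollet and Tsybakov 2008; Høgsgaard, Rebeschini and Wegel 2026) would require holding out observations, and so would compare with ridge rules trained on fewer data.

Our rules use all the data. For $t\ge0$ define
$$w=(S+tI)^{-1}d,\quad N=(w'Sw)^{1/2},\quad v=w/N,\quad s=\mathrm{tr}\{S(S+tI)^{-1}\},\quad \gamma=1-s/m,$$
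$$Q(t)=\gamma\,d'v-\nu s/N. \tag{4}$$
Rule (1) has direction $v(t)$ with $t=\lambda\,\mathrm{tr}S/\{p(1-\lambda)\}$. For $j=1,\dots,p$ let $t_j$ solve $s(t_j)=j$, so that $t_p=0$. We write $Q_j,v_j,\gamma_j$ and so on for values at $t_j$. Given $\beta>0$, set
$$\pi_j=\exp(\beta Q_j)\Big/\sum_{k=1}^p\exp(\beta Q_k). \tag{5}$$
Let $\bar X$ be the mean of all $n$ observations and $\alpha=(n_1-n_2)/(2n)$. The rule *AVG* assigns $X$ to the first population when
$$\sum_{j=1}^p\pi_j\{\gamma_j(X-\bar X)'v_j+\alpha Q_j\}\ge0. \tag{6}$$
The adaptive ridge rule *DRAW* picks $j$ with probability $\pi_j$ and uses (1) with the parameter corresponding to $t_j$.

Fix $K\ge3$ and assume
$$\min(n_1,n_2)\ge n/K,\qquad 2\le p\le(1-1/K)m,\qquad 1/K\le\Delta\le K. \tag{7}$$
Nothing is assumed about the eigenvalues of $\Sigma$ or the direction of $\delta$.

**Theorem 1.** *There is a constant $C$, depending only on $K$, such that the following hold under (7).*

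*(a) If $\sqrt n\le\beta\le n/C$, then $\mathrm{Reg}(AVG)\le C(\log p)/\beta$. In particular, $\beta=n/C$ gives regret $O((\log p)/n)$.*

*(b) If $n_1=n_2$ and $\beta=n\sqrt{(\log p)/p}$, then $\mathrm{Reg}(DRAW)\le C\sqrt{p\log p}/n$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n_1=n_2$ and $n\ge1/c$, and take suprema over all $\mu^{(1)},\mu^{(2)},\Sigma$ with $1/3\le\Delta\le3$.*

*(a) If $2\le p\le m$, every classification rule has $\sup\mathrm{Reg}\ge c/n$.*

*(b) If $2\le p\le cn$, every adaptive ridge rule has $\sup\mathrm{Reg}\ge c\sqrt p/n$.*

Part (b) covers *ASYMP*, cross-validation and the bootstrap. With equal sample sizes and $p$ a small multiple of $n$, each of these has worst case regret of order at least $n^{-1/2}$, while *AVG* has regret $O((\log n)/n)$.

At a fixed parameter point where (2) applies, the gain from the optimal ridge is $O(n^{-2})$, which is finer than Theorem 1 resolves. A small change to *AVG* preserves the behavior of *ASYMP* there. Let $t_A$ be the value of $t$ used by *ASYMP*, and let $\ell_p$ be the smallest eigenvalue of $S$. Define $AVG^*$ by replacing $v_p$ in (6) with $v(\min\{t_A,\ell_p/\sqrt{np}\})$, leaving the weights unchanged.

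**Corollary 1.** *Let $n_1=n_2$. Theorem 1(a) holds for $AVG^*$. If moreover $p,\delta,\Sigma$ are fixed, $\delta$ is not an eigenvector of $\Sigma$, and $\beta\ge\sqrt n$, then $R(AVG^*)-R(ASYMP)=O(n^{-r})$ for every $r$.*

Several ingredients are borrowed. For $n_1=n_2$, the quantity $\Phi(-Q/2)$ is the error estimate of Zollanvari and Dougherty (2015). The term $\alpha Q_j$ plays the role of the intercept correction of Wang and Jiang (2018). Applying the identity of Stein (1981) to exponential weights is the method of Leung and Barron (2006). Integration by parts in $S$ goes back to Haff (1979), and Bellec (2023) used integration by parts in a Gaussian design to estimate prediction error. That averaging can beat every selector is known for fixed candidates (Juditsky, Rigollet and Tsybakov 2008). The main new step is a set of deterministic inequalities for the normalized ridge path, Lemmas 1 and 2, which hold for every spectrum.

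## 2 Finite Sample Error Rate Expansion

This section proves Theorem 1 and Corollary 1, using lemmas from the Appendix. Constants $C$ depend only on $K$ and may change from line to line. We take $n$ large, since the bounds are trivial for bounded $n$. By (7), $\nu$ is of order $1/n$ and $1/K\le\gamma\le1$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\psi(u)=\Phi(-u/2)$.

Write $S=O\,\mathrm{diag}(\ell_i)O'$ with $\ell_1\ge\dots\ge\ell_p$, and put
$$y=\mathrm{diag}(\ell_i)^{-1/2}O'd,\quad h_i=\ell_i/(\ell_i+t),\quad H=\mathrm{diag}(h_i),\quad G=H/N,\quad f=Gy.$$
Then $N=|Hy|$, $|f|=1$ and $s=\mathrm{tr}H$. Further put
$$b=y'f,\quad P=\nu s/N,\quad \bar h=f'Hf,\quad W=f'Gf+\nu\|G\|_F^2,$$
so that $Q=\gamma b-P$. Finally let
$$Q^*=\sup_tQ(t),\quad Q^+=\max_jQ_j,\quad x=Q^*-Q,\quad M=\tfrac12\phi(Q^+/2).$$
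Thus $-M$ is the slope of $\psi$ at $Q^+$.

From now on we multiply all observations by $\Sigma^{-1/2}$, and $w,v$ by $\Sigma^{1/2}$, keeping the same letters. The quantities just defined keep their values. Now $|\delta|=\Delta$, $z=d-\delta\sim N_p(0,\nu I)$, and $S=Z'Z/m$ for an independent $m\times p$ standard normal matrix $Z$. With $T=\mathrm{diag}(\ell_i)^{1/2}O'\Sigma^{-1/2}$ we have
$$T'T=S,\quad T'y=d,\quad Tv=f,\quad w=\Omega d,\quad \Omega=(S+t\Sigma^{-1})^{-1}=T^{-1}H(T')^{-1}.$$
By a *ridge choice* we mean one of the functions $t_j(S)$, or the function $\lambda\,\mathrm{tr}(\Sigma S)/\{p(1-\lambda)\}$ with constant $\lambda<1$.

The ratio $m|d|^2/|y|^2$ is chi-squared with $m-p+1$ degrees of freedom, and $|d|^2$ concentrates at $\Delta^2+\nu p$. Hence $|y|Q(0)=(1-p/m)|y|^2-\nu p$ concentrates at $\Delta^2$. We can therefore choose $a=a(K)>0$ and $C$-Lipschitz cutoffs $0\le\chi(S,d)\le\chi_0(S)\le1$ such that

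- $\chi_0=0$ unless the eigenvalues of $S$ lie in $[1/C,C]$;
- $\chi=0$ unless, in addition, $|z|\le C$ and $Q(0)\ge2a$;
- $\Pr(\chi<1)\le C\exp(-n/C)$.

Where $\chi>0$, the quantities $|y|,|v|,Q^+,M$ and the singular values of $T$ lie in $[1/C,C]$.

Define the three errors
$$\xi=z'Sv-\gamma z'v,\qquad \zeta=z'Sv-P,\qquad \eta=\gamma^2|v|^2-1.$$
They relate $Q$ to the true separation $\Delta(v)=\delta'v/|v|$ along $v$:
$$\gamma\,\delta'v=Q+\xi-\zeta,\qquad \Delta(v)=(Q+\xi-\zeta)/\sqrt{1+\eta}. \tag{8}$$
We compare both terms of (3) with $R^+=E[\chi\psi(Q^+)]$.

***The error rates of AVG and DRAW.*** Let $\sqrt n\le\beta\le n$ and $\varepsilon=(\log p)/\beta$, and let $\langle\cdot\rangle$ denote averaging over $j$ with weights $\pi_j$. Note that $1/n\le C\varepsilon$ and $\beta\varepsilon^2=\varepsilon\log p\le C$. Where $\chi>0$, Lemma 1(i) gives $\pi_j\le C\exp(-\beta x_j)$. Splitting the sum at $x_j=2\varepsilon$ yields
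$$\langle x^r\rangle\le C\varepsilon^r,\qquad r=1,2,3. \tag{9}$$
Put $\bar v=\langle\gamma v\rangle$ and $V=\langle|\gamma v-\bar v|^2\rangle$, and let
$$\rho_{jk}^2=|f_j-f_k|^2+(\gamma_j-\gamma_k)^2,\qquad U=\sum_{j,k}\pi_j\pi_k\rho_{jk}^2.$$
Since $|\gamma_jf_j-\gamma_kf_k|^2=(\gamma_j-\gamma_k)^2+\gamma_j\gamma_k|f_j-f_k|^2$, we have $V\ge U/C$ where $\chi>0$.

The vector $X-\bar X$ is independent of $(d,S)$. In the two classes it has distribution $N_p(\pm\delta/2-\alpha\delta,(1+1/n)I)$. So the error rate of (6) given $(d,S)$ is
$$\mathrm{err}=\frac12\sum_\pm\Phi\left(-\frac{\delta'\bar v/2\pm\alpha\langle\xi-\zeta\rangle}{\sqrt{1+1/n}\,|\bar v|}\right), \tag{10}$$
where $\delta'\bar v=\langle Q+\xi-\zeta\rangle$ and $|\bar v|^2=1+\langle\eta\rangle-V$. We claim that where $\chi>0$, for any probability vector $\pi$,
$$\mathrm{err}\le\psi(Q^+)+M\langle\zeta-\xi+Q^+\eta/2\rangle+C\langle x+\xi^2+\eta^2+\zeta^2\rangle+C/n-V/C. \tag{11}$$

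If $\langle x+\xi^2+\eta^2+\zeta^2\rangle$ exceeds a small constant, the right side exceeds one for large $C$. Otherwise $\delta'\bar v\ge a$, so $|\bar v|$ and $1-V$ are bounded below. Expand (10) in $\langle Q\rangle-Q^+,\langle\xi\rangle,\langle\eta\rangle,\langle\zeta\rangle$ and $1/n$, holding $V$ fixed. The constant term is $\psi(Q^+/\sqrt{1-V})\le\psi(Q^+)-V/C$. The terms linear in $\alpha$ cancel. The other linear coefficients differ by $O(V)$ from their values at $V=0$. The resulting products are absorbed by half of the term $-V/C$ and by the quadratic remainder. This proves (11).

By Lemma 4, Lemma 1(iii) and (9),
$$E[\chi\langle x+\xi^2+\eta^2+\zeta^2\rangle]\le C\varepsilon+C(1/n+\varepsilon^2)\log p\le C\varepsilon.$$

For the linear term of (11), apply Lemma 3 with $F=\chi M\pi_j$ or $F=\chi MQ^+\pi_j$, and sum over $j$. The term $\nu f'Gf$ in Lemma 3(b) has a favorable sign and is dropped. At the index attaining $Q^+$ we have $x\le C/n$ and $W\le C$. So by Lemma 2, the derivatives that fall on $\chi$, $M$ or $Q^+$ contribute at most $C(1+E[\chi\langle W\rangle])/n\le C\varepsilon$.

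It remains to treat the derivatives of the weights. For any directional derivatives $\mathcal D_1,\dots,\mathcal D_p$, (5) gives
$$\sum_j\mathcal D_j\pi_j=\frac\beta2\sum_{j,k}\pi_j\pi_k(\mathcal D_j-\mathcal D_k)(Q_j-Q_k). \tag{12}$$
The matrices in Lemma 3(a) satisfy $\|B_j\|_F\le C$ and $\|B_j-B_k\|_F\le C(\rho_{jk}+n^{-1/2})$. Hence for $\xi$ and $\eta$, Lemma 2 bounds the absolute value of (12) by $C\beta(U+\varepsilon)$. For $\zeta$ the directions are the $f_j$, and Lemma 2 bounds (12) from above by $C\beta(U+\varepsilon+n\varepsilon^3)$. These terms carry the factor $1/m$ or $\nu$. Therefore
$$E[\chi M\langle\zeta-\xi+Q^+\eta/2\rangle]\le C\varepsilon+C(\beta/n)E[\chi U]. \tag{13}$$
When $\beta/n$ is small enough, the last term is absorbed by $-V/C$ in (11). Thus
$$R(AVG)\le R^++C\varepsilon. \tag{14}$$

For *DRAW* with $n_1=n_2$, apply (11) to each point mass and average with weights (5). This gives (11) without the term $-V/C$. Since $f_p=y/|y|$,
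$$\tfrac12|y|\,|f_j-f_p|^2=|y|-b_j\le|y|-Q(0)+x_j\le Cp/n+x_j. \tag{15}$$
So $U\le C(p/n+\varepsilon)$, and (13) gives
$$R(DRAW)\le R^++C\varepsilon+C\beta p/n^2. \tag{16}$$

***The error rate of a constant ridge parameter.*** We show that
$$R_\lambda\ge R^+-C/n\qquad\text{for all }\lambda. \tag{17}$$
By continuity we may take $\lambda<1$. All quantities now refer to this ridge choice.

Whatever its intercept, a rule with direction $v$ has conditional error rate at least $\psi(\Delta(v)_+)$. By convexity of $\psi$ on $[0,\infty)$, this is at least $\psi(Q^+)+M\{Q^+-\Delta(v)_+\}$ where $\chi>0$. Let $\omega=\Delta(v)-(Q-\zeta)$. As $Q^+\ge2a$ and $Q^+-Q\ge x-C/n$,
$$Q^+-\Delta(v)_+\ge\min(a,x+\zeta)-\omega-C\omega^2-C/n.$$
The quantity $Q-\zeta=\gamma d'v-z'Sv$ is bounded, and so is its derivative in $S$ by Lemma 2. By (8), $\omega=\xi-(Q-\zeta)\eta/2+O(\xi^2+\eta^2)$. Lemmas 3(a) and 4(a) now give $|E[\chi M\omega]|+E[\chi\omega^2]\le C/n$. It remains to prove
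$$E[\chi M\min(a,x+\zeta)\mid S]\ge-C/n. \tag{18}$$

The integrand is bounded. So it suffices to treat those $S$ with $\Pr(\chi<1\mid S)\le1/10$, the others having exponentially small probability. Fix such an $S$ and let $\bar N^2=E[N^2\mid S]$. Given $S$, the vector $y$ is normal with covariance between $\nu I/C$ and $C\nu I$. There are two cases.

*Case 1: $\bar N\ge n^{1/20}\sqrt\nu\,h_1$.* The norm $N$ is a $C\sqrt\nu h_1$-Lipschitz function of a standard normal vector. So the event $\mathcal E=\{N\ge\bar N/2\}$ fails with probability at most $C\exp(-n^{1/10}/C)$.

On $\mathcal E\cap\{\chi>0\}$ we have $\nu\|G\|_F^2\le C$, and hence $P\le\nu\sqrt p\|G\|_F\le C$ and $x\le C$. It follows that $\min(a,x+\zeta)\ge\zeta+x/C-C\zeta^2$. Also $\nu f'Gf=\nu\|G\|\bar h/h_1\le C/n+Cx/\sqrt n$ by Lemma 1(iii). Thus on this event
$$\min(a,x+\zeta)\ge\zeta+\nu f'Gf-C\zeta^2-C/n.$$
Lemma 4(b) gives $E[\zeta^21_{\mathcal E}\mid S]\le C/n$. By Lemma 3(b),
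$$E[\chi M(\zeta+\nu f'Gf)\mid S]=\nu E[f'\nabla_y(\chi M)\mid S]\ge-C/n,$$
because $M$ decreases with $Q^+$ and $f'\nabla_yQ^+\le2$ by Lemma 2. Finally, $\zeta+\nu f'Gf=z'Sv-\nu(s-\bar h)/N$ is bounded above where $\chi>0$. Restricting the last expectation to $\mathcal E$ therefore lowers it by at most $C\Pr(\mathcal E^c\mid S)$. This gives (18).

*Case 2: $\bar N<n^{1/20}\sqrt\nu\,h_1$.* Outside an event of probability at most $Cn^{-1/5}$ we have $|y_1|\ge n^{-1/5}\sqrt\nu$, and then $N\ge h_1|y_1|\ge n^{-1/4}\bar N$. By Lemma 4(b), the left side of (18) is at least
$$E[\chi M\min(a,x)\mid S]-Cn^{-1/4}-Cn^{-1/5}.$$
With probability at least $1/2$ we have $\chi=1$, $|y_1|\ge\sqrt\nu/C$ and $N\le3\bar N$. On that event
$$\|G\|\ge n^{9/20}/C,\qquad \bar h/h_1\ge\|G\|^2y_1^2\ge n^{-1/10}/C,\qquad W\ge\|G\|\bar h/h_1\ge n^{7/20}/C.$$
Lemma 1(iii) then gives $x\ge n^{-1/10}/C$. So the left side of (18) is positive for large $n$.

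This proves (17). Together with (14) and (16), it proves Theorem 1.

***Proof of Corollary 1.*** Where $\chi>0$, the modification moves $\bar v$ by at most $C/\sqrt{np}$. Also $|\bar v|\ge1/C$, because $d'\bar v\ge\langle Q\rangle\ge a$. The conditional error rate is $\psi(\Delta(\bar v)/\sqrt{1+1/n})$. Its second derivative in $\bar v$ is bounded, and its gradient is at most $C$ times the sine of the angle between $\bar v$ and $\delta$.

That sine is at most $C(\langle|f-f_p|\rangle+\|S-I\|+|z|)$. By (15), its expectation on $\{\chi>0\}$ is at most $C\sqrt{p/n+\varepsilon}$. Hence the expected error rate changes by at most $C\varepsilon$.

For the second assertion, let $(d,S)$ lie in a small fixed neighborhood of its mean, which fails with exponentially small probability. There $t_A=O(1/n)$, so the cap is inactive for large $n$. Also $f_j$ stays away from $f_p$ for $j<p$, so $Q_p-Q_j$ is bounded below by a positive constant. Thus $1-\pi_p$ is exponentially small in $\beta$, and the assertion follows. ∎

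## 3 Comparison with Other Rules

This section proves Theorem 2. Here $n_1=n_2$, $\nu=4/n$, and all constants are absolute. Let $p_1=\lceil(p-1)/2\rceil$, $p_2=p-1-p_1$ and
$$\Sigma=\mathrm{diag}(1,\ n^{-1}I_{p_1},\ n^{-2}I_{p_2}).$$
In the standardized coordinates of Section 2, take $\mu^{(1)}=-\mu^{(2)}=\delta/2$ and $\delta=(1/2,\sqrt\nu\,\theta')'$. The first coordinate is indexed by $0$ and the others by $\perp$.

Give $\theta$ independent centered normal coordinates, with variance $\sigma^2=17/16$ in the first block and $(1+\varsigma)\sigma^2$ in the second, where $|\varsigma|\le1/2$. For $p/n$ small, the event $\Delta>3$ has exponentially small prior probability. So it is enough to bound the prior mean of the regret. Expectations below include the prior.

We have $S_{\perp0}=\sqrt{S_{00}/m}\,e$, where $e$ is standard normal and independent of $(\theta,z)$. Put
$$u=\theta+z_\perp/\sqrt\nu-e/4.$$
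This is a function of the data, and given $\theta$ it is $N(\theta,\sigma^2I)$. Put also
$$t^\circ=\frac{\lambda\,\mathrm{tr}\Sigma}{p(1-\lambda)},\qquad g_i=\frac{1+t^\circ}{1+n^it^\circ},\qquad \Lambda=\mathrm{diag}(g_1I_{p_1},g_2I_{p_2}),$$
with limits taken at $\lambda=1$. If $v_\lambda$ is the direction of (1), define
$$L(\lambda)=\psi(\Delta(v_\lambda)_+)-\psi(\Delta),\qquad \tilde L(\lambda)=\psi(\Delta(v_\lambda)/\sqrt{1+1/n})-\psi(\Delta).$$
An adaptive ridge rule has conditional error rate at least $\psi(\Delta)+L(\hat\lambda)$, while $R_\lambda=\psi(\Delta)+E[\tilde L(\lambda)\mid\theta]$. We measure excesses over $\psi(\Delta)$ in units of $\phi_0\nu$, where $\phi_0=\phi(1/4)/2$. By Lemma 5, $L$ and $\tilde L$ are then close to $|\Lambda u-\theta|^2$ and $|\Lambda u-\theta|^2+1/16$ respectively.

***Arbitrary rules.*** First let $p=2$. The minimum over $g$ of $E[(gu-\theta)^2\mid\theta]$ is $\sigma^2\theta^2/(\sigma^2+\theta^2)$, and $g_1$ ranges over $[1/n,1]$. So the optimal ridge rule has prior mean excess
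$$\sigma^2\{1-\Phi(-1)/\phi(1)\}+1/16+o(1),$$
which is below $0.44$ for large $n$.

The posterior of $\delta_\perp$ is normal with mean $17d_\perp/33$ and variance $17\nu/33$. The Bayes classifier is therefore the hyperplane through the origin with normal $(1/2,\{17/33+O(1/n)\}d_\perp)$. Its excess is $17/33+o(1)$, which is above $0.51$ for large $n$. No rule has a smaller prior mean error rate, so (a) holds for $p=2$.

For $p>2$, append to this two-dimensional model $p-2$ independent coordinates with zero means and a common variance tending to zero. The Bayes risk is unchanged. Each ridge rule with $0<\lambda<1$ converges to a two-dimensional ridge rule, and every parameter in $(0,1)$ arises in this way. Fatou's lemma gives (a) with a constant that does not depend on $p$.

***Adaptive ridge rules.*** Part (a) implies (b) for bounded $p$. It therefore suffices to obtain a fixed positive lower bound for $\liminf(n/\sqrt p)\sup\mathrm{Reg}$ along all sequences with $p\to\infty$ and $p/n\to0$.

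Let $F(\lambda)=E|\Lambda u-\theta|^2+\rho(\lambda)$, with $\rho$ from Lemma 5. Uniformly in $\lambda$ and $\varsigma$,
$$\frac{2F(\lambda)}{p\sigma^2}=g_1^2+(1-g_1)^2+g_2^2+(1+\varsigma)(1-g_2)^2+o(1).$$
For $t^\circ\le n^{-3/2}$ we have $g_1=1-o(1)$, while $g_2$ runs from $1$ to $o(1)$. For $t^\circ\ge n^{-3/2}$ we have $g_2=o(1)$, while $g_1$ runs from $1-o(1)$ to $o(1)$. The minima over these two ranges tend to $1+(1+\varsigma)/(2+\varsigma)$ and $3/2+\varsigma$, whose difference has the sign of $-\varsigma$.

By continuity we can choose $\varsigma=o(1)$ so that $F$ has exactly the same minimum $F_0$ on both ranges. Any sequence with $F(\lambda)-F_0=o(p)$ then has $(g_1,g_2)$ approaching the pair of points $(1,\frac12)$ and $(\frac12,0)$.

Define $A$ and $\tilde A$ by
$$E[\,|\Lambda u-\theta|^2\mid\text{data}\,]=E|\Lambda u-\theta|^2+\sqrt{p/2}\,A(g_1,g_2),$$
$$E[\,|\Lambda u-\theta|^2\mid\theta\,]=E|\Lambda u-\theta|^2+\sqrt{p/2}\,\tilde A(g_1,g_2).$$
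These are quadratic polynomials in $(g_1,g_2)$. Their coefficients are centered, bounded in $L^2$ and asymptotically normal. A minimizer of $F+\sqrt{p/2}\,A$ has $F-F_0=O_P(\sqrt p)$, so it approaches the two points in probability. By Lemma 5 and uniform integrability, every adaptive ridge rule has prior mean excess at least
$$F_0+\sqrt{p/2}\;E\min\{A(1,\tfrac12),A(\tfrac12,0)\}-o(\sqrt p). \tag{19}$$
The optimal ridge rule can use, for each $\theta$, the better of the two minimizers of $F$. Its prior mean excess is thus at most
$$F_0+\sqrt{p/2}\;E\min\{\tilde A(1,\tfrac12),\tilde A(\tfrac12,0)\}+o(\sqrt p). \tag{20}$$

Between the two points, the squared error in a coordinate differs by $3u_i^2/4-u_i\theta_i$ in the first block and by $u_i^2/4-u_i\theta_i$ in the second. At $\varsigma=0$, with $\hat\theta_i$ the posterior mean,
$$\mathrm{Var}\,u_i=2\sigma^2,\qquad \mathrm{Cov}(u_i,\hat\theta_i)=\sigma^2,\qquad \mathrm{Var}\,\hat\theta_i=17\sigma^2/33.$$
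The conditional means of the two differences given the data therefore each have variance $35\sigma^4/66$. Their conditional means given $\theta$ have variances $\sigma^4/8$ and $9\sigma^4/8$.

The expected minimum of two centered variables is minus half the expected modulus of their difference. So (19) exceeds (20) by
$$\sigma^2\sqrt{\frac{p}{4\pi}}\left(\sqrt{\frac54}-\sqrt{\frac{35}{33}}+o(1)\right).$$
The limit of the bracket is positive. Multiplying by $\phi_0\nu$ proves (b). ∎

## 4 Conclusion

Under (7), the expected error rate of the optimal ridge rule can be attained from the data to within $O((\log p)/n)$ for every covariance matrix. This includes the cases in which (2) is undefined. With equal sample sizes, $p$ large and $p/n$ small, no choice of a single ridge parameter has such a guarantee, so one must leave the class (1) to obtain it.

The upper and lower bounds differ by the factors $\log p$ and $\sqrt{\log p}$, which we have not removed. The results do not cover $p/n\to1$, $p>m$, or $\Delta$ tending to zero or infinity. The constants, including the admissible ratio $\beta/n$, have not been evaluated numerically.

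## 5 Appendix

We use the following standard facts about a standard normal vector $g$ (Boucheron, Lugosi and Massart 2013).

- An $L$-Lipschitz function of $g$ differs from its mean by more than $u$ with probability at most $2\exp\{-u^2/(2L^2)\}$.
- The Poincaré inequality $\mathrm{Var}F(g)\le E|\nabla F(g)|^2$ holds.
- With probability at least $1-2\exp(-u)$, we have $|g'Ag-\mathrm{tr}A|\le2\|A\|_F\sqrt u+2\|A\|u$.

Also, the singular values of $Z$ lie within $\sqrt p+u$ of $\sqrt m$ with probability at least $1-2\exp(-u^2/2)$ (Davidson and Szarek 2001).

Write $\partial$ for differentiation in $\tau=\log t$, and put $q=(H-\bar hI)f$ and $\kappa=\mathrm{tr}\{H(I-H)\}$.

**Lemma 1.** *Where $\chi>0$, the following hold for all $t,\tilde t\ge0$.*

*(i) $Q^*-Q^+\le C/n$.*

*(ii) If $Q\ge a$, then $(\partial Q)^2\le Cx$.*

*(iii) $W\le C(1+nx^2)$. If $W\ge C$, then $x\ge\bar h/(Ch_1)$.*

*(iv) $|q(t)-q(\tilde t)|\le3|f(t)-f(\tilde t)|$.*

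*Proof.* From $\partial h_i=-h_i(1-h_i)$ we get
$$\partial s=-\kappa,\quad \partial N=-(1-\bar h)N,\quad \partial f=q,\quad \partial b=y'q=N-\bar hb\le0,$$
the inequality being Cauchy–Schwarz. Hence
$$\partial Q=\gamma\,y'q+\frac{\kappa b}m+\frac{\nu(\bar hs-\|H\|_F^2)}N=N\Big\{\gamma+\frac{\kappa b}{mN}-Qf'Gf-\nu\|G\|_F^2\Big\}. \tag{21}$$

(i) Use $\bar hs-\|H\|_F^2\le\bar h\kappa$ and $\bar h=(N-y'q)/b$ in (21) to obtain
$$\partial Q\le\kappa\Big(\frac bm+\frac\nu b\Big)+y'q\Big(\gamma-\frac{\nu\kappa}{Nb}\Big).$$
If $Q\ge a$, then $b\ge a$ and $\gamma b\ge\nu s/N\ge\nu\kappa/N$, so $\partial Q\le C\kappa/n$. Start at any $t$ with $Q(t)\ge2a$, and decrease $t$ until $s$ is an integer. Along the way $\int\kappa\,d\tau\le1$. So $Q$ stays above $a$ and falls by at most $C/n$.

(ii) The formulas above give $|\partial P|\le P$, $|\partial\kappa|\le\kappa$ and $|\partial\bar h|\le C$. Hence $|\partial Q|+|\partial^2Q|\le C(1+P)$. If $Q(t)\ge a$, then $P\le C$ on $[t/2,2t]$. A step of $\partial Q/C$ in $\tau$ therefore raises $Q$ by at least $(\partial Q)^2/(2C)$, and this cannot exceed $x$.

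(iii) Always $\|G\|_F\le P/\nu$ and $P\le C+x$, so $W\le Cn(1+x)^2$. If $Q<a$, then $x>a$ and both claims follow. At $t=0$, $W$ is bounded.

Now let $t>0$ and $Q\ge a$, and suppose $W$ exceeds a large constant. Put $t_0=\min(t,\ell_1)$. On $[t_0/2,t]$ each ratio $h_i/h_1$ varies by a factor of at most four, since it lies between $\ell_i/\ell_1$ and $2\ell_i/\ell_1$ once the argument exceeds $\ell_1$. Hence the diagonal entries of $G$, and with them $\|G\|$ and $W$, vary by bounded factors.

Wherever $Q\ge a$ we have $\kappa b/(mN)\le bP/(\nu m)\le C$. On this interval (21) then gives $\partial Q\le-NW/C$. So $Q$ increases, and stays above $a$, as we move down from $t$ to $t_0/2$. On $[t_0/2,t_0]$ we have $N=h_1/\|G\|\ge1/(2\|G\|)$. Integrating gives $x\ge W/(C\|G\|)$ at the original point. Both claims follow, because $W/\|G\|\ge\max(\sqrt{\nu W},\bar h/h_1)$.

(iv) Let $\tilde t<t$, and mark values at $\tilde t$ by a tilde. Put
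$$r(\ell)=\frac{\ell+t}{\ell+\tilde t},\qquad r_0(\ell)=\frac\ell{\ell+\tilde t}-\frac\ell{\ell+t}.$$
There is $\ell_*\in[\ell_p,\ell_1]$ with $r(\ell_*)=\tilde N/N$, and then $\tilde f-f=\mathrm{diag}\{r(\ell_i)/r(\ell_*)-1\}f$. Direct calculation gives
$$r_0(\ell)-r_0(\ell_*)=\Big\{\frac{r(\ell)}{r(\ell_*)}-1\Big\}\frac{\ell\ell_*-t\tilde t}{(\ell+t)(\ell_*+\tilde t)}.$$
The last fraction has modulus at most one. So $(\tilde H-H)f$ is within $|\tilde f-f|$ of a multiple of $f$. With $\Pi=I-ff'$,
$$\tilde q-q=\tilde\Pi\tilde H(\tilde f-f)+(\tilde\Pi-\Pi)\tilde Hf+\Pi(\tilde H-H)f,$$
and each term has norm at most $|\tilde f-f|$. ∎

A dot denotes the derivative in a symmetric direction $\dot S$, with $d$ fixed and with the dependence of the ridge choice on $S$ included. The gradient $\nabla_y$ is taken with $S$ fixed.

**Lemma 2.** *For every ridge choice, the derivatives of $\tau,\gamma,\log N$ and $v$ are at most $C\|\dot S\|$ in norm where $\chi_0>0$. Where $\chi>0$, with $r_j=x_j+\sqrt{x_j}+n^{-1/2}$,*
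$$|\dot Q_j|\le C(1+x_j)\|\dot S\|,\qquad |\dot Q_j-\dot Q_k|\le C(\rho_{jk}+r_j+r_k)\|\dot S\|_F.$$
*Moreover $\nabla_yQ_j=2\gamma_jf_j-Q_jG_jf_j$, and $0\le f'G_jf_j\le W+W_j$ for every $t$. Finally,*
$$(\nabla_yQ_j-\nabla_yQ_k)'(f_j-f_k)\le C\rho_{jk}^2+(x_j+x_k)(W_j+W_k).$$

*Proof.* Write $\dot S=T'DT$, and set $\dot\tau=0$ if $t\equiv0$. Differentiation gives
$$\dot s=\mathrm{tr}\{H(I-H)D\}-\kappa\dot\tau,\qquad T\dot w/N=-HDf-\dot\tau(I-H)f,$$
$$\dot N/N=f'Df/2-f'HDf-\dot\tau(1-\bar h).$$
For $t_j$ we have $\dot s=0$. For constant $\lambda>0$ we have $\dot\tau=\mathrm{tr}(\Sigma\dot S)/\mathrm{tr}(\Sigma S)$. In both cases $|\dot\tau|\le\|D\|$, and the first assertion follows.

Put $\Gamma=\gamma N-\bar hQ$. At $t_j$ the same formulas give
$$\dot Q=Q\,q'Df-(Q/2+\Gamma)f'Df+(\Gamma-P)\dot\tau. \tag{22}$$
This proves the bound on $|\dot Q_j|$. That bound implies the one on $|\dot Q_j-\dot Q_k|$ if $\min(Q_j,Q_k)<a$, since then $x_j+x_k>a$.

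Suppose instead that $Q_j,Q_k\ge a$. From $\bar hb=N-y'q$ we get
$$\Gamma=\{\nu m(1-\gamma)+Q\,y'q\}/b.$$
As $b=y'f\ge a$, the first two terms of (22) are Lipschitz in $(Q,f,q,\gamma)$. By Lemma 1(iv), they differ between $j$ and $k$ by at most $C(\rho_{jk}+x_j+x_k)\|D\|$. By (21), the last term of (22) equals
$$\dot\tau\,\partial Q-(b/m+\nu/N)\,\mathrm{tr}\{H(I-H)D\}.$$
By Lemma 1(ii) and (iii), its modulus is at most $C(\sqrt{x_j}+n^{-1/2}+\sqrt{\nu W_j})\|D\|_F\le Cr_j\|D\|_F$.

The gradient formula follows from $Q=(\gamma y'Hy-\nu s)/|Hy|$. The matrices $G$ are diagonal and nonnegative. Hence $0\le y'GG_j^2y\le y'(G^3+G_j^3)y\le W+W_j$, and
$$(G_jf_j-G_kf_k)'(f_j-f_k)=y'(G_j^2-G_k^2)(G_j-G_k)y\ge0.$$
Writing $Q_j=Q^*-x_j$ in the gradient, with $Q^*>0$, gives the final inequality. ∎

For a $p\times p$ matrix $B$, let $\dot F(B)$ be the derivative of $F$ in the direction $SB+B'S$.

**Lemma 3.** *Fix a ridge choice.*

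*(a) Fix $d\ne0$ with $|z|\le C$, and let $F(S)$ be Lipschitz and vanish where $\chi_0$ does. Then, with expectations over $S$,*
$$E[F\xi]=m^{-1}E\dot F(B)+O(E|F|/n),\qquad B=vz'.$$
*The same holds for $\eta$ with $B=-\gamma vv'-\Omega/m$.*

*(b) Fix $S$, and let $F(d)$ be Lipschitz and vanish where $\chi$ does. Then, with expectations over $d$,*
$$E[F(\zeta+\nu f'Gf)]=\nu E[f'\nabla_yF].$$

*Proof.* (a) Let $Z_i'$ be the rows of $Z$ and $B_{\cdot r}$ the columns of $B$. Integration by parts against the field $FZB$ gives $E[F\mathcal LB]=E\dot F(B)/m$, where
$$\mathcal LB=\mathrm{tr}(SB)-\mathrm{tr}B-\frac1m\sum_{i,r}Z_i'\frac{\partial B_{\cdot r}}{\partial Z_{ir}}.$$
With $t$ held fixed, $\partial\Omega/\partial Z_{ir}=-\Omega(e_rZ_i'+Z_ie_r')\Omega/m$, where $e_r$ is a coordinate vector. This yields
$$\mathcal L(wz')=z'Sw-\gamma z'w+w'S\Omega z/m,$$
$$\mathcal L(ww')=(1+\mathrm{tr}\Omega/m)N^2-\gamma|w|^2+2w'S\Omega w/m,$$
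$$\mathcal L\Omega=s-\gamma\,\mathrm{tr}\Omega+\mathrm{tr}(\Omega S\Omega)/m.$$
Since $\|\Omega\|\le C$, we obtain
$$N^{-1}\mathcal L(wz')=\xi+O(1/n),\qquad \gamma N^{-2}\mathcal L(ww')+m^{-1}\mathcal L\Omega=-\eta+O(1/n).$$

For a scalar function $g$ we have $\mathcal L(gB)=g\mathcal LB-\dot g(B)/m$. Letting $t$ depend on $S$ adds the term $-\dot\tau(\partial B)/m$. By Lemma 2 and the bounds $|\partial w|\le CN$ and $\|\partial\Omega\|\le C$, both corrections are $O(1/n)$ for the two matrices $B$ in the statement.

(b) Apply Stein's identity for $d\sim N_p(\delta,\nu I)$ to the field $FSv=FT'f$. The divergence of $T'f$ in $d$ is $(s-\bar h)/N$. ∎

**Lemma 4.** *(a) For each ridge choice, $E[\chi(\xi^2+\eta^2)]\le C/n$. Also $E[\chi\max_j(\xi_j^2+\eta_j^2)]\le C(\log p)/n$.*

*(b) Fix $S$ with $\chi_0>0$. For each $t$, $E[N^2\zeta^2\mid S]\le C\nu E[N^2\mid S]$. There is a random variable $Y$ with $E[Y^2\mid S]\le C\log p$ such that $\zeta_j^2\le\nu Y^2(1+W_j)$ for all $j$.*

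*Proof.* (a) Fix $d$ with $|z|\le C$. By Lemma 2, $\chi_0\xi$ and $\chi_0\eta$ are $C/\sqrt n$-Lipschitz functions of $Z$. By Lemma 3(a) with $F=\chi_0$, their means are $O(1/n)$. Gaussian concentration and a union bound give the result for these functions. The event $0<\chi_0<1$ is exponentially unlikely, and $\xi,\eta$ are bounded on it.

(b) Put $y^0=(T')^{-1}\delta$, $\hat z=(T')^{-1}z$ and $\tilde z=Tz$. Then $y=y^0+\hat z$, $E[\tilde z_i\hat z_i\mid S]=\nu$, and
$$N\zeta=\tilde z'Hy^0+\sum_ih_i(\tilde z_i\hat z_i-\nu). \tag{23}$$
The second moment of (23) is at most $C\nu(|Hy^0|^2+\nu\|H\|_F^2)$, which gives the first claim.

For the second claim, a union bound gives $|\tilde z'H_jy^0|\le\sqrt\nu\,Y_1|H_jy^0|$ for all $j$, with $EY_1^4\le C\log^2p$. Let $Y_2^2=\max_k(\nu k)^{-1}\sum_{i\le k}\hat z_i^2$. For $u\ge1$ the $k$th average exceeds $Cu$ with probability at most $2\exp(-ku)$, so $EY_2^4\le C$. As $h_i$ decreases with $i$, summation by parts gives $|H\hat z|\le\sqrt\nu\,Y_2\|H\|_F$. Hence $|H_jy^0|\le N_j+\sqrt\nu\,Y_2\|H_j\|_F$.

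Split the sum in (23) at $r=\lceil\log p\rceil$. By Cauchy–Schwarz, the first $r$ terms sum in modulus to at most $\nu\|H_j\|_FY_3$, with $EY_3^2\le Cr$. For $i>r$ we have $h_i\le\|H\|_F/\sqrt r$. The inequality for quadratic forms and a union bound therefore bound the remaining sum by $\nu\|H_j\|_FY_4$ for all $j$, with $EY_4^2\le C\log p$. Divide by $N_j$ and take $Y=C(Y_1+Y_1Y_2+Y_3+Y_4)$. ∎

**Lemma 5.** *In the setting of Section 3, let $p\le n/C$. There is a nonrandom function $\rho$, continuous in $(\lambda,\varsigma)$, with $|\rho|\le Cp^{3/2}/\sqrt n$ and*
$$E\sup_\lambda\Big|\frac{L(\lambda)}{\phi_0\nu}-|\Lambda u-\theta|^2-\rho(\lambda)\Big|\le\frac{Cp}{\sqrt n}.$$
*The same holds with $\tilde L(\lambda)-\phi_0\nu/16$ in place of $L(\lambda)$.*

*Proof.* Put $g_0=1/(1+t^\circ)$, $\Lambda_0=\mathrm{diag}(1,\Lambda)$ and $\tilde S=S\,\mathrm{tr}\Sigma/\mathrm{tr}(\Sigma S)$. The direction $v_\lambda$ is a positive multiple of
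$$\{I+g_0\Lambda_0(\tilde S-I)\}^{-1}\Lambda_0d.$$
Let $\Xi=(S-I,z,\delta_\perp)$, with norm $r=\|S-I\|+|z|+|\delta_\perp|$. Then $Er^4\le C(p/n)^2$, and $r$ exceeds a given small constant with exponentially small probability.

For small $r$, $L$ is a smooth function of $\Xi$ and $(g_0,g_1,g_2)\in[0,1]^3$. Its derivatives of each order are bounded independently of $p$. Indeed, it is built from matrix and inner products, the functional $\mathrm{tr}(\Sigma\,\cdot)/\mathrm{tr}\Sigma$ of norm one, inversion near $I$, and smooth scalar functions. Its Taylor polynomial of degree two in $\Xi$ is
$$\phi_0\,|\Lambda(\delta_\perp+z_\perp-g_0S_{\perp0}/2)-\delta_\perp|^2.$$
We have $\|(1-g_0)\Lambda\|\le1/n$ and $S_{\perp0}/2=\sqrt{nS_{00}/m}\,\sqrt\nu\,e/4$. So this polynomial differs from $\phi_0\nu|\Lambda u-\theta|^2$ by a term whose supremum over $\lambda$ has mean at most $Cp/n^{3/2}$.

Multiply the Taylor remainder by a Lipschitz cutoff in $r$, at exponentially small cost, and call the result $\mathcal R$. Then $\mathcal R$ and its first partial derivatives in $g_0,g_1,g_2$ are $O(r^3)$, and their derivatives in $\Xi$ are $O(r^2)$. Where $r$ is small, $\Xi$ has derivative $O(n^{-1/2})$ in the underlying standard normal variables. By the Poincaré inequality, each of these four functions has standard deviation at most $Cp/n^{3/2}$.

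Each $g_i$ is monotone in $\lambda$, so the path $(g_0,g_1,g_2)$ has length at most three. Integrating along it gives $E\sup_\lambda|\mathcal R-E\mathcal R|\le Cp/n^{3/2}$. Take $\rho=E\mathcal R/(\phi_0\nu)$.

Finally, for small $r$ we have $\Delta(v_\lambda)=1/2+O(r)$. Hence $\tilde L-L=\phi_0/(4n)+O(r/n+n^{-2})$ uniformly in $\lambda$, which gives the last assertion. ∎
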